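\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\title{Beyond Exp3: The Optimal Regret of\\ Generalized Nested Logit Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Melo and M\"uller bounded the regret of adversarial bandit algorithms built from generalized nested logit (GNL) models. For $n$ arms and $T$ rounds, their bound never improves on the Exp3 rate $\sqrt{nT\ln n}$. We show that the same algorithms can do better, and we determine by how much. (i) Two overlapping nests give regret $\sqrt{(2+o(1))nT\ln\ln n}$. (ii) With $n\ln n\ln\ln n$ nests the regret is $O(\sqrt{nT})$, the minimax order, and the sampling probabilities remain in closed form. (iii) Against adaptive environments and over long horizons, the first bound is optimal among models with at most $n$ nests, including its leading constant, and the minimax order requires $\Omega(n\ln n)$ nests. With disjoint nests, the Exp3 rate cannot be improved.
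\end{abstract}

\section{Introduction}
In the multi-armed bandit (MAB) problem, a learner repeatedly picks one of $n$ actions and sees only the payoff of that action. When the payoffs are set by an adversary, Exp3 has regret $O(\sqrt{nT\ln n})$ after $T$ rounds, and no algorithm can beat the order $\sqrt{nT}$ for $T\ge n$ \cite{auer}. Exp3 samples from a multinomial logit (MNL) model, so one may ask whether a richer discrete choice model learns faster.

Melo and M\"uller \cite{mm} replaced the MNL by a generalized nested logit (GNL) model \cite{wen}. For a model with surplus function $E$, nest parameters $\mu_\ell$ and stepsize $\eta$, their main result (Theorem~3.3 there) bounds the regret by
\begin{equation}\label{eq:mm}
\eta E(\mathbf 0)+\frac{nT}{\eta\min_\ell\mu_\ell}.
\end{equation}
This is at least $2\sqrt{nT\ln n}$ (Remark~\ref{rem:mm}), so it shows no benefit from nesting. We keep their algorithm unchanged and make three contributions.

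First, we replace the worst-case constant $1/\min_\ell\mu_\ell$ by an average over the arms. We also prove a lower bound of the same form on the actual regret, valid for every GNL model and every tuning of the stepsize.

Second, we construct models for which the new bound is small. A mixture of two softmax distributions reduces $\ln n$ to $\ln\ln n$. A model with a nearly linear number of random nests removes the logarithm altogether.

Third, we show that these constructions are essentially optimal. Write the best long-horizon regret attainable with $m$ nests as $\sqrt{2\kappa nT}$. Our main result, Theorem~\ref{thm:main}, gives
\[
\kappa=\max\Big\{0,\ \ln\frac{n\ln n}{n+m}\Big\}+O(\ln\ln\ln n)\qquad(n\to\infty),
\]
uniformly in $m\ge2$, together with the following cases.
\begin{center}
\begin{tabular}{l|l}
Nest structure & Best value of $\kappa$\\ \hline
any number of disjoint nests & $(1+o(1))\ln n$\\
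$2\le m\le n$ & $(1+o(1))\ln\ln n$\\
$m=n(\ln n)^a$, $0<a<1$ & $(1-a+o(1))\ln\ln n$\\
$m=o(n\ln n)$ & tends to infinity\\
$m\ge n\ln n\ln\ln n$ & $\Theta(1)$
\end{tabular}
\end{center}
The upper bounds hold for every $T$. The lower bounds concern a fixed model as $T\to\infty$, and they use an environment that reacts to past play.

\subsection{Related literature}
The gradient-based prediction algorithm (GBPA) for bandits, its regret decomposition, and differential consistency are due to Abernethy, Lee and Tewari \cite{alt}. Their Tsallis analysis already lets the consistency ratio vary across arms, and Theorem~\ref{thm:upper} is a direct adaptation of their argument. For GNL models we know of no earlier bound below the order $\sqrt{nT\ln n}$. Martin et al.\ \cite{martin} use nested logit choice for bandits, but they assume hierarchically structured losses and observe more than the reward of the chosen arm.

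Outside the GNL class, the order $\sqrt{nT}$ is well known. It was first attained by Audibert and Bubeck \cite{ab}, and Zimmert and Lattimore \cite{zl} obtained $\sqrt{2nT}+48n$. These methods solve a normalization equation in each round, as does the ambiguity-based choice model of Li, Kuhn and Ta\c{s}kesen \cite{lkt}. Zimmert and Marinov \cite{zm} avoid this step through Prod-type updates. We do not improve the minimax constant for unrestricted algorithms.

Among random utility models, the closest work is that of Honda, Ito and Tsuchiya \cite{hit}. They attain $O(\sqrt{nT})$ with independent Fr\'echet shocks, whose choice probabilities have no closed form and are estimated by resampling. Section~\ref{ss:many} borrows two ideas from them: polynomial tails, and bounding the contribution of an arm through its rank. Fosgerau, McFadden and Bierlaire \cite{fmb} show that cross-nested logit models approximate any additive random utility model. This suggests that enough nests should reach the minimax order. A regret bound, however, needs uniform control of second derivatives relative to first derivatives, and our question is how many nests this takes.

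\medskip
\noindent{\bfseries Notation:} We write $e_j$ for the $j$-th coordinate vector, $\one$ for the all-ones vector, and $e^v$ for the componentwise exponential. Subscripts on $G$, $H$ and $E$ denote partial derivatives. The letter $C$ denotes absolute constants that may change from line to line. If $Y$ is a sum of independent random variables with values in $[0,b]$, then for $\tau>0$
\begin{equation}\label{eq:chernoff}
\P(Y>2\,\E Y+b\tau)\le e^{-\tau},\qquad \P(Y<\tfrac12\E Y-b\tau)\le e^{-\tau}.
\end{equation}
Both follow from Markov's inequality and $\E e^{\pm Y/b}\le\exp((e^{\pm1}-1)\E Y/b)$.

\section{Discrete Choice Review}
Let $n\ge2$. A GNL model with $m$ nests has the generating function
\begin{equation}\label{eq:G}
G(x)=\sum_{\ell=1}^m\Big(\sum_{i=1}^n(\sigma_{i\ell}x_i)^{q_\ell}\Big)^{1/q_\ell},\qquad q_\ell=1/\mu_\ell\ge1,\quad\sigma_{i\ell}\ge0 .
\end{equation}
Arm $i$ belongs to nest $\ell$ if $\sigma_{i\ell}>0$. Every arm belongs to some nest, and no nest is empty. The function $G$ is convex, increasing and homogeneous of degree one. We put $q_{\max}=\max_\ell q_\ell$, and we call the model \emph{normalized} if $G(e_i)=\sum_\ell\sigma_{i\ell}=1$ for all $i$.

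The models in \cite{mm} have shares summing to one and a further scale parameter $\mu$. Replacing $(\sigma_{i\ell},\mu_\ell,\eta)$ by $(\sigma_{i\ell}^{1/\mu},\mu_\ell/\mu,\mu\eta)$ brings them to the form \eqref{eq:G} without changing the algorithm. Our lower bounds do not assume normalization, so they cover all these models. Our upper bounds are attained by normalized models, which belong to the class of \cite{mm} with $\mu=1$.

\begin{exm}[MNL and NL]
The MNL model is $G(x)=\sum_ix_i$. A nested logit (NL) model is one in which each arm belongs to exactly one nest.
\end{exm}

The surplus function $E(v)=\ln G(e^v)$ is smooth and convex. With $x=e^v$, the choice probabilities and the within-nest probabilities are
\[
p_i(v)=E_i(v)=\frac{x_iG_i(x)}{G(x)}>0,\qquad
P_{i\ell}=\frac{(\sigma_{i\ell}x_i)^{q_\ell}}{\sum_j(\sigma_{j\ell}x_j)^{q_\ell}} .
\]
They do not change when a multiple of $\one$ is added to $v$. Differentiating \eqref{eq:G} gives the following sums over the nests that contain $i$:
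\begin{equation}\label{eq:der}
G_i=\sum_\ell\sigma_{i\ell}P_{i\ell}^{1-1/q_\ell},\qquad
x_iG_{ii}=\sum_\ell(q_\ell-1)\,\sigma_{i\ell}P_{i\ell}^{1-1/q_\ell}(1-P_{i\ell}).
\end{equation}
Consequently
\begin{equation}\label{eq:h}
h_i(v):=\frac{E_{ii}(v)}{E_i(v)}=1-p_i+\frac{x_iG_{ii}}{G_i}\in[\,1-p_i,\ q_{\max}].
\end{equation}
We also use $\psi_j(v)=E(v)-v_j-\ln G(e_j)$. Since $G(x)\ge x_jG(e_j)$ and $G_j\le G(e_j)$,
\begin{equation}\label{eq:psi}
\psi_j\ge0,\qquad p_j\le e^{-\psi_j}.
\end{equation}

\section{GNL Multi-armed Bandit Algorithms}
In round $t$ the environment chooses rewards $u_t\in[-1,0]^n$, possibly depending on the earlier arms $i_1,\dots,i_{t-1}$. The learner runs Algorithm~2 of \cite{mm}. We write it in terms of $v_t$, the cumulative reward estimate divided by $\eta$.

\begin{tcolorbox}
\begin{algo}[GNL bandit algorithm \cite{mm}]\label{algo}\ \\
{\bfseries Input}: GNL model $G$, stepsize $\eta>0$\\
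{\bfseries Initialize}: $v_0=\mathbf 0$\\
{\bfseries For $t=1,\dots,T$ do}:
\begin{itemize}
\item Draw $i_t$ from $p(v_{t-1})$ and observe $u_{t,i_t}$
\item Set $v_t=v_{t-1}+\dfrac{u_{t,i_t}}{\eta\,p_{i_t}(v_{t-1})}\,e_{i_t}$
\end{itemize}
\end{algo}
\end{tcolorbox}

The regret against arm $j$ is $\E\sum_{t\le T}(u_{t,j}-u_{t,i_t})$. Let $R_T(G,\eta)$ be its supremum over $j$ and over environments. Fixed reward sequences are included, so upper bounds on $R_T$ also bound the expected regret of \cite{mm}. We write $\E_t$ for the expectation over $i_t$, given the past and $u_t$. Let $D_t\ge0$ be the Bregman divergence
\[
D_t=E(v_t)-E(v_{t-1})-\langle p(v_{t-1}),v_t-v_{t-1}\rangle .
\]

\begin{lem}\label{lem:id}
Let $v=v_{t-1}$ and $s_i=|u_{t,i}|/(\eta p_i(v))$. For every arm $j$,
\begin{align}
\E_t[u_{t,j}-u_{t,i_t}]&=\eta\,\E_t[\psi_j(v_{t-1})-\psi_j(v_t)+D_t],\label{eq:id}\\
\E_tD_t&=\sum_ip_i(v)\int_0^{s_i}(s_i-s)\,E_{ii}(v-se_i)\,ds.\label{eq:D}
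\end{align}
\end{lem}
\begin{proof}
The bracket on the right of \eqref{eq:id} equals $v_{t,j}-v_{t-1,j}-u_{t,i_t}/\eta$, and $\E_t[v_t-v_{t-1}]=u_t/\eta$. Equation \eqref{eq:D} is Taylor's formula.
\end{proof}

Differential consistency asks for a bound on every $h_i$. Formula \eqref{eq:D} only needs a bound on their average.

\begin{dfn}[Range and average consistency]
For a GNL model, let
\[
\alpha=\max_j\psi_j(\mathbf 0)=\max_j\ln\frac{G(\one)}{G(e_j)},
\]
\[
\beta=\sup_v\frac1n\sum_ih_i(v),\qquad
\bar\beta=\sup_v\frac1n\sum_i\sup_{s\ge0}h_i(v-se_i).
\]
\end{dfn}

We have $\alpha>0$ and, by \eqref{eq:h}, $1-1/n\le\beta\le\bar\beta\le q_{\max}$. Any model can be normalized by passing to $G(x_1/G(e_1),\dots,x_n/G(e_n))$. This translates the argument of $E$, so it preserves $\bar\beta$. By monotonicity and homogeneity, it does not increase $\alpha$.

\begin{thm}\label{thm:upper}
For every GNL model and all $T$ and $\eta$,
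\[
R_T(G,\eta)\le\eta\alpha+\frac{\bar\beta nT}{2\eta}.
\]
For $\eta=\sqrt{\bar\beta nT/(2\alpha)}$, the right side equals $\sqrt{2\alpha\bar\beta nT}$.
\end{thm}
\begin{proof}
By convexity, $p_i(v-se_i)\le p_i(v)$ for $s\ge0$. Hence $E_{ii}(v-se_i)\le p_i(v)h_i(v-se_i)$, and \eqref{eq:D} gives $\E_tD_t\le n\bar\beta/(2\eta^2)$. Now sum \eqref{eq:id} over $t$ and use $\psi_j\ge0$.
\end{proof}

\begin{rem}\label{rem:mm}
For a normalized model $\alpha=E(\mathbf 0)$, so Theorem~\ref{thm:upper} implies \eqref{eq:mm}. Moreover, $G(\one)\ge\sum_\ell\|\sigma_{\cdot\ell}\|_{q_{\max}}\ge\|\one\|_{q_{\max}}$. Thus $q_{\max}E(\mathbf 0)\ge\ln n$, and \eqref{eq:mm} is at least $2\sqrt{nT\ln n}$.
\end{rem}

We next prove a converse. The environment holds the learner near a point where the average of the $h_i$ is large, and then lets one arm win.

\begin{thm}\label{thm:lower}
For every GNL model,
\[
\liminf_{T\to\infty}\ \inf_{\eta>0}\frac{R_T(G,\eta)}{\sqrt{2nT}}\ge\sqrt{\alpha\beta}.
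\]
\end{thm}
\begin{proof}
Fix $j$ with $\psi_j(\mathbf 0)=\alpha$. Suppose that, starting from a state with $\psi_j=\psi$, the environment gives reward $0$ to arm $j$ and $-1$ to all other arms for $N$ rounds. Let $r$ be the regret against $j$ in these rounds, and let $\psi'$ be the final value of $\psi_j$.

Only coordinates other than $j$ decrease, so $\psi_j$ is nonincreasing. By \eqref{eq:psi}, each round has $1-p_j\ge1-e^{-\psi'}\ge\psi'/(1+\psi)$. Thus $r\ge N\,\E\psi'/(1+\psi)$. By \eqref{eq:id}, also $r\ge\eta(\psi-\E\psi')$. Together these give
\begin{equation}\label{eq:collect}
r\ge\frac{\eta\psi}{1+\eta(1+\psi)/N}\ge\eta\psi-\frac{\eta^2\psi(1+\psi)}{N}.
\end{equation}
Now let $\eta=\eta_T$ be any sequence of stepsizes. After passing to subsequences, three cases remain. In this proof, asymptotic notation refers to $T\to\infty$ with $G$ fixed.

\smallskip
\emph{Case 1: $\eta/\sqrt T\to\infty$.} The first inequality in \eqref{eq:collect}, with $N=T$ and $\psi=\alpha$, shows that $R_T/\sqrt T\to\infty$.

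\smallskip
\emph{Case 2: $\eta\le\eta_0$ for a constant $\eta_0$.} In each round, give $-1$ to one arm of largest probability and $0$ to the others. Averaged over the comparison arm, the regret of round $t$ is $\E g_t$, where $g_t=\max_ip_i(v_{t-1})-1/n\ge0$. Note that $|p_i(v_{t-1})-1/n|\le ng_t$ for all $i$.

With probability at least $1/n$ the penalized arm $i$ is drawn, and its coordinate falls by at least $1/\eta_0$. The derivative of $\ln(p_i/(1-p_i))$ in $v_i$ is $h_i/(1-p_i)\ge1$, so these log-odds also fall by at least $1/\eta_0$. The old and new values of $p_i$ therefore cannot both be close to $1/n$. That is, $g_t+g_{t+1}\ge c$ for some $c>0$ depending only on $n$ and $\eta_0$. Hence $R_T\ge\lfloor T/2\rfloor c/n$.

\smallskip
\emph{Case 3: $\eta\to\infty$ and $\eta=O(\sqrt T)$.} Fix $\rho\in(0,1)$ and a point $v^*$ with $\sum_ih_i(v^*)>(1-\rho)n\beta$. The sets
\[
K_a=\{v:\ \max_i(v_i-v_i^*)-\min_i(v_i-v^*_i)\le a\}
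\]
are compact modulo multiples of $\one$. By continuity, there is $\delta>0$ with
\begin{equation}\label{eq:near}
\sum_i\frac{\min_{K_{2\delta}}E_{ii}}{\max_{K_{2\delta}}p_i}\ge(1-\rho)n\beta .
\end{equation}
Choose $a\ge2\delta$ with $\mathbf 0\in K_a$, and put $c=\min_i\min_{K_a}p_i>0$. For large $T$ we have $1/(c\eta)\le\delta$.

In each of the first $\lfloor(1-\rho)T\rfloor$ rounds, let $d=v_{t-1}-v^*$. The environment gives $-1$ to the arms in $I=\{i:d_i\ge\max_kd_k-\delta\}$ and $0$ to the others. From a state in $K_a$, a step has length at most $1/(c\eta)\le\delta$. A coordinate that moves therefore ends within $2\delta$ of the maximum, and the maximum never increases. By induction, the state stays in $K_a$.

Call a round \emph{full} if $I$ contains every arm. In a full round the whole step lies in $K_{2\delta}$. Then \eqref{eq:D} and \eqref{eq:near} give $\E_tD_t\ge(1-\rho)n\beta/(2\eta^2)$.

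To count the other rounds, let $\bar d$ be the mean of the $d_i$ and let $W=\sum_i(d_i-\bar d)^2$. The conditional expected change of $W$ in one round is at most
\[
\frac1{(c\eta)^2}-\frac2\eta\sum_{i\in I}(d_i-\bar d)
=\frac1{(c\eta)^2}-\frac2{n\eta}\sum_{i\in I,\,k\notin I}(d_i-d_k).
\]
All terms of the last sum are positive. In a round that is not full, one of them exceeds $\delta$. Since $W\ge0$, the expected number of such rounds is at most $\frac{n\eta}{2\delta}\big(W_0+T/(c\eta)^2\big)=o(T)$, where $W_0$ is the initial value of $W$.

In the remaining rounds, which number at least $\rho T$, the environment favours arm $j$ as in \eqref{eq:collect}. Since $\psi_j$ is bounded on $K_a$, the subtracted term in \eqref{eq:collect} is $O(1)$. Add \eqref{eq:collect} to the sum of \eqref{eq:id} over the first phase. The value of $\psi_j$ at the end of that phase cancels, leaving
\[
R_T\ge\eta\alpha+\big((1-\rho)^2-o(1)\big)\frac{n\beta T}{2\eta}-O(1)\ge(1-\rho-o(1))\sqrt{2\alpha\beta nT}.
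\]
Finally, let $\rho\to0$.
\end{proof}

\section{MAB and the Number of Nests}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it remains to find models with small $\alpha\bar\beta$ and to bound $\alpha\beta$ from below. From now on $n\ge16$, so that $\ln\ln n>1$.

\subsection{The NL model}
For the MNL model, $\alpha\beta=(1-1/n)\ln n$. No partition of the arms lowers this value.

\begin{prop}\label{prop:nl}
Every NL model has $\alpha\beta\ge(1-1/n)\ln n$.
\end{prop}
\begin{proof}
Scale $G$ so that $G(\one)=1$. The numbers $w_\ell=\|\sigma_{\cdot\ell}\|_{q_\ell}$ then sum to one. Let nest $\ell$ have $n_\ell$ arms, and put $\pi_\ell=n_\ell/n$, $a_\ell=\ln n_\ell/\ln n$ and $r_\ell=q_\ell-1$.

The geometric mean of the shares in nest $\ell$ is at most $w_\ell n_\ell^{-1/q_\ell}$. Also $\sum\pi_\ell\ln(1/w_\ell)\ge\sum\pi_\ell\ln(1/\pi_\ell)$. Therefore
\[
\alpha\ge-\frac1n\sum_j\ln G(e_j)\ge\sum_\ell\pi_\ell\Big(\ln\frac1{\pi_\ell}+\frac{\ln n_\ell}{q_\ell}\Big)
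=\ln n\sum_\ell\pi_\ell\frac{1+(1-a_\ell)r_\ell}{1+r_\ell}.
\]
For an arm in nest $\ell$, \eqref{eq:der} and \eqref{eq:h} give $h_i=1-p_i+r_\ell(1-P_{i\ell})$. Concavity of $1-e^{-t}$ gives $1-1/n_\ell\ge a_\ell(1-1/n)$. Hence
\[
\beta=1-\frac1n+\sum_\ell\pi_\ell r_\ell\Big(1-\frac1{n_\ell}\Big)\ge\Big(1-\frac1n\Big)\sum_\ell\pi_\ell(1+a_\ell r_\ell).
\]
Since $(1+(1-a_\ell)r_\ell)(1+a_\ell r_\ell)\ge1+r_\ell$, the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Two overlapping nests}
Now put every arm in both of two nests:
\begin{equation}\label{eq:two}
G(x)=\frac1n\|x\|_1+\eps\,n^{-1/q}\|x\|_q,\qquad q=\ln n,\quad\eps=\frac1{q\ln q}.
\end{equation}
The learner then mixes the softmax of $v$ with the softmax of $qv$, with weights proportional to the two terms of $G(e^v)$. The second nest reacts quickly to a leading arm, while the first keeps most of the $h_i$ close to one.

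\begin{prop}\label{prop:two}
The model \eqref{eq:two} has $\alpha\bar\beta\le\ln\ln n+\ln\ln\ln n+4$.
\end{prop}
\begin{proof}
Let $P_i=x_i^q/\sum_jx_j^q$. By \eqref{eq:der}, $G_i\ge1/n$ and $x_iG_{ii}\le\eps qn^{-1/q}P_i^{1-1/q}$. Thus
\[
h_i\le1+\eps q\,(nP_i)^{1-1/q}.
\]
The right side does not increase when $v_i$ is lowered. The numbers $nP_i$ have mean one, so Jensen's inequality gives $\bar\beta\le1+\eps q=1+1/\ln q$.

Next, $G(\one)=1+\eps$ and $G(e_j)\ge\eps/e$. Hence $\alpha\le1+\ln(1+q\ln q)\le\ln q+\ln\ln q+1.31$. Multiply the two bounds, using $\ln q\ge1$ and $\ln\ln q/\ln q\le1/e$.
\end{proof}

\subsection{Many random nests}\label{ss:many}
To remove the remaining logarithm, we split the second nest into $M$ nests that favour different arms. Keep $q=\ln n$ and let $\eps\in(0,1]$. Before play begins, draw independent variables $\xi_{i\ell}$, uniform on $[1,n+1]$, and set
\begin{equation}\label{eq:many}
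G(x)=\frac1n\|x\|_1+\frac\eps M\sum_{\ell=1}^M\Big(\sum_i\big(f(\xi_{i\ell})\,x_i\big)^q\Big)^{1/q},
\qquad f(\xi)=\xi^{-2/q}\exp(\xi^{-1/4}).
\end{equation}

\begin{prop}\label{prop:many}
The model \eqref{eq:many} has $\alpha\le\ln(1/\eps)+6$. With probability at least $1-e^{-n}$, it also satisfies
\[
\bar\beta\le1+C\Big(\sqrt\eps+\frac{\eps\,nq\ln q}M+\frac qn\Big).
\]
\end{prop}
\begin{proof}
On $[1,n+1]$ we have $e^{-3}\le f\le e$, that is, $n^{-3}\le f^q\le n$. Hence $G(\one)\le1+e^2$ and $G(e_j)\ge\eps e^{-3}$, which bounds $\alpha$.

A \emph{configuration} is a pair $(v,y)$ of vectors with $\max_iv_i=0$ and $y\le v$. Let $v^{[i]}$ be $v$ with its $i$-th coordinate replaced by $y_i$. Then $n\bar\beta$ is the supremum of $\sum_ih_i(v^{[i]})$ over all configurations.

For a random nest $\ell$, let $Q_{i\ell}$ be the value of $P_{i\ell}$ at $v^{[i]}$. It is at most the value at $v$, so
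\begin{equation}\label{eq:sumQ}
\sum_iQ_{i\ell}\le1 .
\end{equation}
Put $\gamma=\eps n/M$ and
\[
S_i=\gamma\sum_\ell Q_{i\ell},\qquad V_i=\gamma q\sum_\ell Q_{i\ell}(1-Q_{i\ell}).
\]
Treating $Q\ge n^{-3}$ and $Q<n^{-3}$ separately shows that $Q^{1-1/q}(1-Q)\le e^3\big(Q(1-Q)+n^{-3}\big)$. At $v^{[i]}$, formula \eqref{eq:der} therefore gives $nG_i\ge e^{-3}(1+S_i)$ and $nx_iG_{ii}\le e^4(V_i+q/n^2)$. Thus
\begin{equation}\label{eq:hV}
h_i(v^{[i]})\le1+e^7\Big(\frac{V_i}{1+S_i}+\frac q{n^2}\Big).
\end{equation}

\emph{Step 1: expectations.} Fix a configuration and order the arms by decreasing $v_i$. Let arm $i$ have rank $k$. Fix a nest, and write $\xi=\xi_{i\ell}$ and $Q=Q_{i\ell}$. We have $\partial Q/\partial\xi=q(\ln f)'(\xi)\,Q(1-Q)$ and $(\ln f)'(\xi)\le-\frac14\xi^{-5/4}$. Integrating by parts with the other variables fixed,
\[
\int_1^{n+1}qQ(1-Q)\,d\xi\le-4\int_1^{n+1}\xi^{5/4}\frac{\partial Q}{\partial\xi}\,d\xi\le4+5\int_1^{n+1}\xi^{1/4}Q\,d\xi .
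\]
Since $\E S_i=\eps n\,\E Q$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:EV}
\E V_i\le4\eps+5\eps n\,\E[\xi^{1/4}Q]\le4\eps+5\sqrt{\E S_i}\,\sqrt{\eps n\,\E[\xi^{1/2}Q]}.
\end{equation}
Let $\zeta$ be the minimum of $\xi_{j\ell}$ over the $k-1$ arms that precede $i$, with $\zeta=n+1$ if $k=1$. These arms have $v_j\ge y_i$, and $\xi^2f(\xi)^q$ is decreasing. Hence $Q\le\min\{1,\zeta^2/\xi^2\}$.

The variable $\zeta$ is independent of $\xi$, and $(\zeta-1)/n$ has second moment $2/(k(k+1))$. So $(\E\zeta^2)^{1/2}\le3n/k$, and
\[
n\,\E[\xi^{1/2}Q]\le\E\int_0^\infty s^{1/2}\min\{1,\zeta^2/s^2\}\,ds=\frac83\,\E\zeta^{3/2}\le16\Big(\frac nk\Big)^{3/2}.
\]
Insert this in \eqref{eq:EV} and use $\sqrt s/(1+s)\le1/2$. Summing over the ranks,
\begin{equation}\label{eq:mean}
\sum_i\frac{\E V_i}{1+\E S_i}\le4\eps n+10\sqrt\eps\sum_{k=1}^n\Big(\frac nk\Big)^{3/4}\le44\sqrt\eps\,n .
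\end{equation}

\emph{Step 2: a grid.} Consider the configurations whose coordinates are multiples of $1/q$ in $[-7,0]$. There are at most $(7q+1)^{2n}$ of them. Put $\tau=2n\ln(7q+1)+2n$, so that $\tau\le Cn\ln q$. For each such configuration we require
\begin{gather}
\sum_i\frac{V_i}{1+\E S_i}\le88\sqrt\eps\,n+\gamma q\tau,\label{eq:ev1}\\
\sum_{i\in I}S_i\ge\frac12\sum_{i\in I}\E S_i-\gamma\tau\quad\text{for every nonempty set $I$ of arms}.\label{eq:ev2}
\end{gather}
The nests are independent. By \eqref{eq:sumQ}, each contributes at most $\gamma q$ to the left side of \eqref{eq:ev1} and at most $\gamma$ to that of \eqref{eq:ev2}. By \eqref{eq:chernoff} and \eqref{eq:mean}, the probability that some requirement fails is at most $(7q+1)^{2n}2^ne^{-\tau}\le e^{-n}$. Assume that none fails.

Given a grid configuration, let $I=\{i:1+S_i<(1+\E S_i)/4\}$. Each $i\in I$ has $\frac12\E S_i-S_i\ge\frac34$, so \eqref{eq:ev2} gives $|I|\le\frac43\gamma\tau$. Use $V_i\le qS_i$ on $I$ and \eqref{eq:ev1} outside $I$. This yields
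\begin{equation}\label{eq:grid}
\sum_i\frac{V_i}{1+S_i}\le352\sqrt\eps\,n+6\gamma q\tau\le Cn\Big(\sqrt\eps+\frac{\eps\,nq\ln q}M\Big).
\end{equation}

\emph{Step 3: rounding.} Take any configuration and an arm $i_0$ with $v_{i_0}=0$. By \eqref{eq:h}, $h_{i_0}\le q$. For $i\ne i_0$, consider the odds
\[
\frac{Q_{i\ell}}{1-Q_{i\ell}}=\frac{f(\xi_{i\ell})^qe^{qy_i}}{\sum_{j\ne i}f(\xi_{j\ell})^qe^{qv_j}} .
\]
The term $j=i_0$ makes the denominator at least $n^{-3}$. If $y_i\le-7$, then $Q_{i\ell}\le n^{-3}$ for all $\ell$, so $V_i\le q/n^2$.

Replace each coordinate $s$ of $v$ and $y$ by the least multiple of $1/q$ that is at least $\max\{s,-7\}$. The result is a grid configuration. Raising coordinates to $-7$ adds at most $n^{-5}$ to the denominator. So the denominator is multiplied overall by a factor in $[1,2e]$. If $y_i>-7$, the numerator is multiplied by a factor in $[1,e]$.

As functions of the log-odds, both $\ln Q$ and $\ln(Q(1-Q))$ are $1$-Lipschitz. Hence, for $i\ne i_0$ with $y_i>-7$, the ratio $V_i/(1+S_i)$ is at most $(2e)^2$ times its value at the grid configuration. Summing \eqref{eq:hV} over $i\neq i_0$ and applying \eqref{eq:grid} completes the proof.
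\end{proof}

\subsection{Models with a given number of nests}
For a model with at most $m$ nests, put
\[
\Lambda=\frac{n\ln n}{n+m}.
\]
A small value of $\alpha$ forces large shares in nests with large $q_\ell$. If there are few such nests, we can find a point at which many arms compete inside them, and this makes $\beta$ large.

\begin{prop}\label{prop:m}
Every GNL model with at most $m$ nests has $\alpha\beta\ge\ln\Lambda-C$.
\end{prop}
\begin{proof}
We may assume $\Lambda\ge1$. Since $\Lambda\le\ln n$ and $\beta\ge1-1/n$, we may also assume that $\alpha\le\ln\ln n$ and that $n$ exceeds a suitable absolute constant. Scale $G$ so that $G(\one)=1$, and put $w_\ell=\|\sigma_{\cdot\ell}\|_{q_\ell}$. Then $\sum_\ell w_\ell=1$, and $\sum_\ell\sigma_{j\ell}\ge e^{-\alpha}$ for every $j$.

\smallskip
\emph{Step 1: sharp nests.} Let $q_0=\ln n/(8\alpha)$, which is at least $2$ for large $n$. Call a nest \emph{sharp} if $q_\ell\ge q_0$. Put $y_\ell=n^{-1/q_\ell}$. H\"older's inequality gives $\frac1n\sum_j\sigma_{j\ell}\le w_\ell y_\ell$. Summing over $\ell$ shows that $\sum_\ell w_\ell(1-y_\ell)\le1-e^{-\alpha}$.

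A nest that is not sharp has $y_\ell\le e^{-8\alpha}$, and hence $y_\ell\le(1-y_\ell)/(e^{8\alpha}-1)$. Therefore
\[
\frac1n\sum_j\ \sum_{\ell\text{ not sharp}}\sigma_{j\ell}\le\frac{1-e^{-\alpha}}{e^{8\alpha}-1}\le\frac{e^{-\alpha}}8 .
\]
By Markov's inequality, there is a set $J$ of at least $3n/4$ arms such that $\sum_{\ell\text{ sharp}}\sigma_{j\ell}\ge e^{-\alpha}/2$ for all $j\in J$.

\smallskip
\emph{Step 2: a small subfamily.} Let $\theta=n/(32(n+m))$. Form a family $\mathcal L$ by keeping every sharp nest with $w_\ell>32/n$, and every other sharp nest independently with probability $\theta$. Then $\E|\mathcal L|\le n/16$, so $|\mathcal L|\le n/8$ with probability at least $1/2$.

The nests kept at random have $\sigma_{j\ell}\le w_\ell\le32/n$. Apply \eqref{eq:chernoff} to them with $\tau=\ln(4n)$. With probability at least $3/4$, all $j\in J$ satisfy
\[
\sum_{\ell\in\mathcal L}\sigma_{j\ell}\ge\frac{\theta e^{-\alpha}}4-\frac{32\ln(4n)}n\ge b:=\frac{\theta e^{-\alpha}}8 .
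\]
The second inequality holds for large $n$ because $\theta e^{-\alpha}\ge1/(32\ln^2n)$. Fix a family $\mathcal L$ with both properties.

\smallskip
\emph{Step 3: a point with many competing arms.} Let $H$ be the part of the sum \eqref{eq:G} that comes from $\mathcal L$. Then $H(x)\ge\max_{j\in J}x_jH(e_j)\ge\frac bn\sum_{j\in J}x_j$. It follows that
\[
H(x)-\frac b{2n}\sum_{j\in J}x_j+\sum_{i\notin J}x_i-\sum_i\ln x_i
\]
tends to $+\infty$ both at infinity and at the boundary of the positive orthant. Let $x$ be a minimizer. The first-order conditions give $H_j(x)>b/(2n)$ for all $j\in J$.

Convexity and homogeneity give $\sum_iG_i(x)\le G(\one)=1$, so at most $n/8$ arms have $G_j(x)>8/n$. At most $|\mathcal L|\le n/8$ arms have $P_{j\ell}>1/2$ for some $\ell\in\mathcal L$. At least $n/2$ arms of $J$ are of neither kind. For these, \eqref{eq:der} gives
\[
\frac{x_jG_{jj}}{G_j}\ge\frac n8\cdot\frac{q_0-1}2\,H_j\ge\frac{q_0b}{64}.
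\]
By \eqref{eq:h}, $\beta\ge1-1/n+q_0b/128$. Since $q_0b=2^{-11}\Lambda e^{-\alpha}/\alpha$ and $\alpha\le n$,
\[
\alpha\beta\ge\alpha-1+2^{-18}\Lambda e^{-\alpha}\ge\ln(2^{-18}\Lambda),
\]
where the last step uses $s-1\ge\ln s$.
\end{proof}

Combining these results gives the main theorem.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge16$ and $m\ge2$, and put $\Lambda=n\ln n/(n+m)$ and $z=3+\Lambda\ln\ln n$.
\begin{itemize}
\item[(i)] There is a normalized GNL model with at most $m$ nests such that, for every $T$, Algorithm~\ref{algo} with a suitable stepsize has
\[
R_T\le\sqrt{2nT\,(\ln z+\ln\ln z+C)} .
\]
This is $O(\sqrt{nT})$ when $m\ge n\ln n\ln\ln n$. The explicit two-nest model \eqref{eq:two} achieves $R_T\le\sqrt{2nT(\ln\ln n+\ln\ln\ln n+4)}$.
\item[(ii)] Every GNL model with at most $m$ nests has
\[
\liminf_{T\to\infty}\ \inf_{\eta>0}\frac{R_T(G,\eta)^2}{2nT}\ge\ln\Lambda-C .
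\]
\item[(iii)] For every NL model, the limit inferior in (ii) is at least $(1-1/n)\ln n$.
\end{itemize}
\end{thm}
\begin{proof}
Parts (ii) and (iii) follow from Theorem~\ref{thm:lower} and Propositions~\ref{prop:m} and~\ref{prop:nl}. The two-nest bound follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:two}. For the rest of (i), it suffices to find a model with $\alpha\bar\beta\le\ln z+\ln\ln z+C$ and then to normalize it.

If $m\le n$, then $\ln n\le2z$, so the two-nest model suffices. If $m>n$, apply Proposition~\ref{prop:many} with $M=m-1$ and $\eps=1/(z\ln z)$. Then $\alpha\le\ln z+\ln\ln z+6$. Since $n+m\le3M$, we have $nq\ln q/M\le3z$. Also $z\le3+q\ln q$. Hence each of $\sqrt\eps$, $\eps nq\ln q/M$ and $q/n$ is at most $C/\ln z$. With probability at least $1-e^{-n}$ we thus have $\bar\beta\le1+C/\ln z$, and the bound on $\alpha\bar\beta$ follows.
\end{proof}

\begin{rem}[Computation]
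One coordinate of $v_t$ changes per round. If the inner sums in \eqref{eq:G} are stored, a round takes $O(n+m)$ operations on real numbers, after $O(nm)$ preprocessing. For the model \eqref{eq:two}, one binary tree of partial sums per nest reduces this to $O(\log n)$, as for Exp3 \cite{si}.
\end{rem}

\begin{rem}[What remains open]
The least number of nests that gives regret $O(\sqrt{nT})$ is $\Omega(n\ln n)$ and $O(n\ln n\ln\ln n)$. We have not closed this gap. Parts (ii) and (iii) also do not cover models that change with $T$, or the case in which the environment must fix all rewards in advance.
\end{rem}

\end{document}
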